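# Convergence of the Proximal Algorithm Characterizes Hilbert Spaces in Infinite Dimension

Claude

*Autonomous unpublished manuscript*

Let $X$ be an infinite dimensional real Banach space whose norm does not come from an inner product. For any prescribed nonsummable step sizes, we construct on $X$ a Lipschitz convex function which attains its minimum and has a proximal sequence tending to infinity. A second such function has a bounded proximal sequence with no weak limit. We also determine all infinite dimensional Banach spaces and monotone norms for which iterated projection onto an epigraph always converges weakly to a minimizer. When $X$ is uniformly convex and the step sizes are bounded, the proximal counterexamples can be made $C^\infty$.

**Keywords:** Monotone norms, epigraphs, proximal algorithm, steepest descent, weak convergence, characterizations of Hilbert spaces.

## 1. Introduction

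Let $X$ be a real Banach space, and let $\Gamma_0(X)$ be the set of proper lower semicontinuous convex functions on $X$. Suppose that $f\in\Gamma_0(X)$ attains its minimum. Two classical ways of approaching a minimizer use only the distance in $X$.

The first is the proximal algorithm,

$$x_{n+1}\in\operatorname*{argmin}_{u\in X}\Big\{f(u)+\frac{1}{2\lambda_n}\|u-x_n\|^2\Big\}. \tag{1.1}$$

Throughout the paper, the step sizes satisfy $\lambda_n>0$ and $\sum\lambda_n=+\infty$. In a Hilbert space, $(x_n)$ converges weakly to a minimizer, by the work of Martinet [19], Rockafellar [23] and Brézis and Lions [4].

The second consists in fixing a level $r\le\min f$ and projecting $(x_n,r)$ onto the epigraph $E(f)$. Lemaire [17] proved weak convergence for the hilbertian projection. This is one of the motivations of Volle [25], who goes on to an arbitrary normed space and measures distances in $X\times\mathbb R$ by

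$$\mathcal N(x,s)=N(\|x\|,|s|).$$

Here $N$ is a *monotone norm* on $\mathbb R^2$, that is, a norm which is nondecreasing in each variable on $\mathbb R^2_+$. By [25], Proposition 3.1, the iteration then reads

$$x_{n+1}\in\operatorname*{argmin}_{u\in X}N\big(\|u-x_n\|,\ f(u)-r\big), \tag{1.2}$$

with the convention $N(t,+\infty)=+\infty$.

For which spaces, and for which monotone norms, do the two convergence theorems remain true? We answer this question for all infinite dimensional Banach spaces (Theorem 4.3). The theorem for (1.1) holds if and only if $X$ is a Hilbert space. The theorem for (1.2) holds if and only if $X$ is a Hilbert space and

$$N(t,1)>N(0,1)\ \text{ for all } t>0,\qquad N(t,1)=N(0,1)+o(t)\ \text{ as } t\downarrow0. \tag{1.3}$$

The term "Hilbert space" is meant isometrically, so convergence is lost under every non-hilbertian renorming of $\ell_2$, however small and however smooth. In each infinite dimensional non-hilbertian space we obtain both of the following behaviours:

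* **(I)** $\|x_n\|\to+\infty$;
* **(II)** $(x_n)$ is bounded, and its norm cluster points form a segment with distinct endpoints.

Each of them excludes weak convergence. The sequences we construct satisfy (1.1) exactly. If $X$ is strictly convex, they are therefore the only proximal sequences with their starting points.

Convergence results in Banach spaces usually modify (1.1), by a Bregman distance or an additional projection ([6], [15]), or impose further hypotheses (see [1]). The usual hilbertian estimates are known to fail for other norms: see Ohta and Sturm [20] for the contraction of gradient flows, and Richtárik and Qian [22] for Fejér monotonicity. Stiles [24] characterized Hilbert spaces by alternating projections, but he prescribed the value of the limit, whereas we only ask for its existence. The examples of Güler [11] and Hundal [12] converge weakly and fail to converge in norm. Bolte and Pauwels [2] gave planar examples of nonconvergence for other methods, such as exact line search and mirror descent. We know of no earlier counterexample to the weak convergence of (1.1), even in $\ell_p$ with $1<p<+\infty$.

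The construction rests on the following observation. If the norm is not hilbertian, there is a direction $w$ along which one can drift by combining directions of steepest descent, although all the linear forms being decreased vanish at $w$. To make these moves compatible with one convex function, we must also advance by a proportional amount in an auxiliary direction. In infinite dimension the auxiliary direction can be renewed indefinitely. The auxiliary displacements then form a convergent series, while the drift accumulates.

Section 2 provides the elementary drift. The path and the convex function are built in section 3, and the main theorems are proved in section 4. Section 5 deals with uniformly convex spaces. It gives smooth counterexamples, which also cover explicit steepest descent. For separable spaces not isomorphic to a Hilbert space, it also gives divergence from generic starting points.

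## 2. More on non-hilbertian norms

We write $d(x,S)$ for the distance from $x$ to $S$. We say that $x^*\in X^*$ *norms* a vector $x\ne0$ if $\|x^*\|=1$ and $x^*(x)=\|x\|$. Three classical results will be used.

* **Kakutani's theorem** [14]. A three dimensional normed space in which every plane through $0$ is the range of a linear projection of norm one is Euclidean.
* **The Krein–Krasnosel'skii–Milman lemma** ([16], Chapter IV, §2). If $Y,Z$ are finite dimensional subspaces of a Banach space and $\dim Z>\dim Y$, there is $v\in Z$ with $\|v\|=d(v,Y)=1$.
* **Dvoretzky's theorem** [10]. An infinite dimensional Banach space has subspaces of every finite dimension which carry a Euclidean norm $\|\cdot\|_2$ with $\|x\|\le\|x\|_2\le2\|x\|$.

Given a unit vector $w$, we set

$$|y|=d(y,\mathbb Rw),$$

and we call $y$ *horizontal* if $\|y\|=|y|$. Every line $y+\mathbb Rw$ contains a horizontal vector. By the Hahn–Banach theorem, a nonzero horizontal vector $p$ is normed by a functional $p^*$ with $p^*(w)=0$. Such a functional satisfies $p^*(y)\le|y|$ for all $y$.

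The first lemma is a form of the classical fact that best approximation from lines can be made linear only in inner product spaces, once the dimension is at least three (compare James [13]).

**Lemma 2.1.** *Assume that $\dim X\ge3$ and that $X$ is not a Hilbert space. There exist a unit vector $w$, vectors $y_1,\dots,y_m$ with $m\geq 2$ and $\sum y_i=0$, and $\Delta>0$, such that*

$$\sum_{i=1}^m\|y_i+s_iw\|+\Big|\sum_{i=1}^ms_i\Big|\ \ge\ \sum_{i=1}^m|y_i|+\Delta\qquad\text{for all } s\in\mathbb R^m. \tag{2.1}$$

**Proof.** Suppose not, and fix any unit vector $w$. The minimizers of $s\mapsto\|y+sw\|$ form a compact interval $I(y)$. Its upper endpoint $b(y)$ is positively homogeneous in $y$, and $I(y)=[-b(-y),b(y)]$.

The left side of (2.1) is continuous and coercive in $s$. Whenever $\sum y_i=0$, its minimum must therefore equal $\sum|y_i|$. This gives $s_i\in I(y_i)$ with $\sum s_i=0$, so that $\sum b(y_i)\ge0$. Consequently the function

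$$\pi(y)=\inf\Big\{\sum b(y_i):\ \sum y_i=y\Big\},$$

where the sums are finite, satisfies $-b(-y)\le\pi(y)\le b(y)$. It is sublinear, so it has a linear minorant $\sigma$, and $\sigma(y)\in I(y)$ for every $y$. In particular $\sigma(w)=-1$. Thus $Py=y+\sigma(y)w$ defines a projection of norm one with kernel $\mathbb Rw$.

Let $X_0$ be a three dimensional subspace, and take $w\in X_0$. Then $P$ maps $X_0$ into itself, and the adjoint of its restriction projects $X_0^*$ onto the plane $w^\perp$ with norm one. Every plane of $X_0^*$ is obtained in this way. By Kakutani's theorem $X_0^*$ is Euclidean, and so is $X_0$. Hence the parallelogram law holds in $X$, a contradiction. □

We fix these data and set $Y=\operatorname{span}\{w,y_1,\dots,y_m\}$. The next lemma produces the drift along $w$. It is essential that the constant does not depend on the auxiliary direction $v$.

**Lemma 2.2.** *There is $C\ge4$ with the following property. If $\|v\|=d(v,Y)=1$, there exist a list of at most $m$ horizontal vectors $p_i\in Y+\,]0,+\infty[\,v$ and functionals $p_i^*$ norming them, such that*

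$$p_i^*(w)=0,\qquad p_i^*(v)\ge\frac1C,\qquad\sum\|p_i\|\le C,\qquad\sum p_i=av+\sigma w, \tag{2.2}$$

*where $0<a\le C$ and $\sigma\in\{-1,1\}$.*

**Proof.** Put $\varepsilon=\Delta/(2m+2)$ and $M=\varepsilon+\max|y_i|$. For each $i$ and each sign, continuity gives $\delta_i^\pm>0$ such that

$$|\pm y_i+\delta_i^\pm v|=|y_i|+\varepsilon.$$

Since $d(v,Y)=1$, we have $\delta_i^\pm\le M$. Choose horizontal vectors

$$p_i^\pm=\pm y_i+\delta_i^\pm v+s_i^\pm w.$$

Their norms are at most $M$. If $p^*$ norms $p_i^\pm$ and vanishes at $w$, then

$$|y_i|+\varepsilon=p^*(p_i^\pm)\le|y_i|+\delta_i^\pm p^*(v),$$

so that $p^*(v)\ge\varepsilon/M$.

Consider the $m$ lists $(p_i^+,p_i^-)$ and the list $(p_1^+,\dots,p_m^+)$. The sum of each list has the form $av+bw$ with $a>0$. We claim that $|b|>\varepsilon$ for at least one of them.

Otherwise $|s_i^++s_i^-|\le\varepsilon$ for all $i$, and $|\sum s_i^+|\le\varepsilon$. With $\theta_i=\delta_i^-/(\delta_i^++\delta_i^-)$ we have

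$$y_i+s_i^+w=\theta_ip_i^+-(1-\theta_i)p_i^-+(1-\theta_i)(s_i^++s_i^-)w.$$

Hence $\|y_i+s_i^+w\|\le|y_i|+2\varepsilon$, and (2.1) gives $\Delta\le(2m+1)\varepsilon$, which is false.

We take a list with $|b|>\varepsilon$ and divide its members by $|b|$. Then (2.2) holds with $C=\max(4,mM/\varepsilon)$. The new coefficient $a$ equals $d(\sum p_i,Y)$, so it is at most $C$. □

**Remark 2.3.** Replacing $v$, the $p_i$ and the $p_i^*$ by their opposites preserves all these properties and reverses $\sigma$.

## 3. Drifting along a line: a polygonal path of steepest descent

In this section $X$ is infinite dimensional and is not a Hilbert space. We keep $w$, $Y$, $m$ and $C$ from section 2. We are given signs $\sigma_k\in\{-1,1\}$, and we set

$$t_k=\sum_{l=1}^k\frac{\sigma_l}{l}.$$

The path below winds tightly around a polygon of infinite length. Similar devices occur in the theory of self-contracted curves: curves of infinite length in Hilbert space in [7], and thin helices in [8].

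**Proposition 3.1.** *There exist points $z_j$ $(j\ge0)$, functionals $z_j^*$ and numbers $\eta_j>0$ $(j\ge1)$, and integers $0=j_0<j_1<\cdots$, such that:*

a) *$z_j\neq z_{j-1}$, the functional $z_j^*$ norms $z_j-z_{j-1}$, and $z_j^*(w)=0$;*

b) *$z_j^*(z_i-z_j)\ge\eta_j$ for all $i>j$;*

c) *$\max\{\|z_j-t_kw\|:\ j_{k-1}\le j\le j_k\}\to0$ as $k\to+\infty$.*

**Proof.** *Choice of the directions.* For each $\nu\ge0$, take by Dvoretzky's theorem a subspace $Z_\nu$, with its Euclidean norm, such that

$$\dim Z_\nu>\dim Y+(m+3)2^{\nu+1}.$$

Set $v_0=0$. At each step $k\ge1$ we shall choose a vector $v_k$ and at most $m+2$ functionals.

Let $2^\nu\le k<2^{\nu+1}$. Consider the vectors of $Z_\nu$ which are annihilated by all the functionals of the previous steps and are orthogonal, in $Z_\nu$, to the $v_l$ with $2^\nu\le l<k$. They form a subspace of dimension greater than $\dim Y$. By the Krein–Krasnosel'skii–Milman lemma, it contains a vector $v_k$ with $\|v_k\|=d(v_k,Y)=1$.

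We apply Lemma 2.2, changing the sign of $v_k$ if necessary. This gives $p_{k,i}$ and $p_{k,i}^*$, for $1\le i\le m_k\le m$, with

$$\sum_ip_{k,i}=a_kv_k+\sigma_kw.$$

Next, we choose $v_k^*$ norming $v_k$ and vanishing on $Y$. Then $v_k^*(p_{k,i})>0$ for every $i$.

Finally, we choose a horizontal vector $q_k\in v_{k-1}+3v_k+\mathbb Rw$, and a functional $q_k^*$ norming it and vanishing at $w$. We have $2\le\|q_k\|\le4\le C$, and therefore

$$q_k^*(v_k)\ge\frac{\|q_k\|-1}{3}\ge\frac1C.$$

The functionals of step $k$ are $v_k^*$, $q_k^*$ and the $p_{k,i}^*$. All of them vanish at $w$ and at every $v_l$ with $l>k$.

If $|\alpha_k|\le D$ for all $k$, orthogonality shows that any sum of distinct terms $\alpha_kv_k/k$ with $2^\nu\le k<2^{\nu+1}$ has norm at most $2D\,2^{-\nu/2}$. Hence

$$\sum_k\frac{\alpha_k}{k}v_k\quad\text{converges for every bounded sequence }(\alpha_k). \tag{3.1}$$

*Definition of the path.* Put $A=2C^2$ and $D=C+mA$. Let $h_k=1/(kR_k)$, where the positive integer $R_k$ will be chosen below. The $k$-th stage of the path goes from $z_{j_{k-1}}$ to $z_{j_k}$. Its sides $z_j-z_{j-1}$ are first

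$$h_kq_k,\quad h_kAv_k,$$

and then $R_k$ repetitions of the round

$$h_kp_{k,1},\quad h_kAv_k,\quad h_kp_{k,2},\quad h_kAv_k,\quad\dots,\quad h_kp_{k,m_k},\quad h_kAv_k.$$

To each side we attach the corresponding functional $q_k^*$, $v_k^*$ or $p_{k,i}^*$. This gives a).

The sum of one round is $h_k(\alpha_kv_k+\sigma_kw)$, where $\alpha_k=a_k+m_kA\in\,]0,D]$. A round has length at most $Dh_k$, and so has the opening pair of sides. Thus every vertex of stage $k$ can be written

$$z_j=z_{j_{k-1}}+\frac\theta k(\alpha_kv_k+\sigma_kw)+e,\qquad0\le\theta\le1,\quad\|e\|\le2Dh_k, \tag{3.2}$$

with $\theta=1$ for $j=j_k$.

*Proof of b).* We first check that

$$\mu_k:=\min\{z_j^*(z_i-z_j):\ j_{k-1}<j<i\le j_k\}>0.$$

If side $j$ is one of the inserted sides $h_kAv_k$, its functional $v_k^*$ is positive on every later side of the stage. Otherwise, the later sides of the stage alternate between $h_kAv_k$ and sides of norm at most $Ch_k$, beginning with $h_kAv_k$. The functional $z_j^*$ is at least $2Ch_k$ on the former and at least $-Ch_k$ on the latter. All the partial sums are therefore positive.

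We now choose the $R_k$ successively, so large that

$$2Dh_k\le2^{-k}\min(1,\mu_1,\dots,\mu_{k-1}).$$

Let $j_{k-1}<j<j_k$ and $i>j_k$. Since $z_j^*$ vanishes at $w$ and at the $v_l$ with $l>k$, formula (3.2) gives

$$z_j^*(z_i-z_j)\ge\mu_k-\sum_{l>k}2Dh_l\ge\mu_k/2.$$

So $\eta_j=\mu_k/2$ is suitable.

For $j=j_k$ we have $z_j^*=v_k^*$. This functional takes the value $h_{k+1}$ on the next side $h_{k+1}q_{k+1}$. It vanishes on all the sides after that one, because they belong to $Y+\operatorname{span}\{v_l:l>k\}$. So $\eta_j=h_{k+1}$ is suitable.

*Proof of c).* By (3.1), (3.2) and $\sum h_k<+\infty$, the sequence $z_{j_k}-t_kw$ converges. We translate the path so that its limit is $0$. By (3.2), the diameter of stage $k$ tends to $0$, and c) follows. □

Two choices of signs will be used, each with a closed convex set $S$.

* For (I), we take $\sigma_k=1$ for all $k$, and $S=\mathbb Rw$.
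* For (II), we take $\sigma_k=1$ until $t_k\ge1$, then $\sigma_k=-1$ until $t_k\le-1$, and so on. The sequence $(t_k)$ is bounded and its cluster set is $[-1,1]$. We take $S=[-w,w]$.

In both cases $d(z_j,S)\to0$. Letting $i\to+\infty$ in b), we get

$$z_j^*(z-z_j)\ge\eta_j\qquad\text{for all } z\in\mathbb Rw. \tag{3.3}$$

Let us say that a sequence $(x_n)$ *follows the path* if there are integers $n_0<n_1<\cdots$ such that

$$\|x_{n_j}-z_j\|\to0,\qquad\max_{n_{j-1}\le n\le n_j}d(x_n,[z_{j-1},z_j])\to0.$$

By c), such a sequence has behaviour (I) or (II), according to the choice of signs.

It remains to find a convex function which descends along the path. Interpolating by means of rapidly decreasing values is a familiar idea; see [2] and [9] for Euclidean constructions. We set $\ell_j=\|z_j-z_{j-1}\|$.

**Proposition 3.2.** *There exist numbers $\rho_j\in\,]0,1/2]$, $j\geq 0$, with the following property. Assume that*

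$$0<F_0\le\rho_0,\qquad0<F_j\le\rho_jF_{j-1}\quad(j\ge1), \tag{3.4}$$

*and put $\varepsilon_j=(F_{j-1}-F_j)/\ell_j$. Then there is a nonnegative $1$-Lipschitz convex function $f$ on $X$, with zero set $S$, which is affine on each side of the path and satisfies $f(z_j)=F_j$ and*

$$-\varepsilon_jz_j^*\in\partial f(x)\qquad\text{for all } x\in[z_{j-1},z_j]. \tag{3.5}$$

*If $S$ is bounded, $f$ is coercive.*

**Proof.** Put $L_j=\ell_1+\dots+\ell_j$ and

$$\rho_j=\min\Big\{\frac12,\ \frac{\ell_{j+1}}{1+L_{j+1}},\ \frac{\eta_j}{2\ell_j}\Big\},$$

the last term being omitted for $j=0$. Then

$$\frac{F_{j-1}}{2\ell_j}\le\varepsilon_j\le \frac{F_{j-1}}{\ell_j}\le1.$$

The affine function

$$a_j(x)=F_j-\varepsilon_jz_j^*(x-z_j)$$

takes the values $F_{j-1}$ at $z_{j-1}$ and $F_j$ at $z_j$. On $S$, and at the $z_i$ with $i>j$, it is at most $F_j-\varepsilon_j\eta_j\le0$, by b) and (3.3). For $i\le j-2$ we have

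$$a_j(z_i)\le F_{j-1}+\varepsilon_jL_{j-1}\le F_{j-1}\frac{L_j}{\ell_j}\le F_{j-2}\le F_i.$$

Next, let $d_j=\sup_{i\ge j}d(z_i,S)$, which tends to $0$, and put

$$b_j(x)=\frac{F_j}{1+d_0}\big(d(x,S)-d_j\big).$$

This convex function is nonpositive on $S$ and at the $z_i$ with $i\ge j$. For $i<j$ we have $b_j(z_i)\le F_j\le F_i$.

Define $f=\sup_{j\geq1}\max(0,a_j,b_j)$. It is convex and $1$-Lipschitz, it vanishes exactly on $S$, and $f(z_i)=F_i$ for all $i$. By convexity $f\le a_j$ on $[z_{j-1},z_j]$. Since $f\ge a_j$ everywhere, equality holds on that side and (3.5) follows. If $S$ is bounded, the inequality $f\ge b_1$ gives coercivity. □

## 4. Proximal sequences and projections onto an epigraph

**Theorem 4.1.** *Let $X$ be an infinite dimensional Banach space which is not a Hilbert space, and let the step sizes $(\lambda_n)$ be given. For each of the behaviours (I) and (II), there exist a $1$-Lipschitz convex function $f$ attaining its minimum and a sequence satisfying (1.1) which has that behaviour.*

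*In case (II), $f$ is coercive and the cluster set is exactly $\operatorname{argmin}f$. If $X$ is strictly convex, the sequence is determined by $x_0$.*

**Proof.** We choose integers $0=n_0<n_1<\cdots$ and set

$$\Lambda_j=\sum_{n_{j-1}\le n<n_j}\lambda_n,\qquad\Delta_j=\frac{\ell_j^2}{\Lambda_j},\qquad F_j=\sum_{i>j}\Delta_i.$$

As $\sum\lambda_n=+\infty$, we can arrange that $\Delta_1\le\rho_0/2$ and $\Delta_{j+1}\le\rho_j\Delta_j/2$. Then $\Delta_{j+1}\le F_j\le2\Delta_{j+1}$, so (3.4) holds. Proposition 3.2 provides $f$, with $\varepsilon_j=\ell_j/\Lambda_j$.

Starting from $x_0=z_0$, define

$$x_{n+1}=x_n+\frac{\lambda_n}{\Lambda_j}(z_j-z_{j-1})\qquad(n_{j-1}\le n<n_j).$$

Then $x_{n_j}=z_j$, and $(x_n)$ follows the path.

Let $n_{j-1}\le n<n_j$, $u\in X$ and $t=\|u-x_n\|$. By (3.5),

$$f(u)+\frac{t^2}{2\lambda_n}\ \ge\ f(x_n)-\varepsilon_jt+\frac{t^2}{2\lambda_n}\ \ge\ f(x_n)-\frac{\lambda_n\varepsilon_j^2}{2}.$$

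Both inequalities are equalities for $u=x_{n+1}$, so (1.1) holds. If $X$ is strictly convex, so is the function minimized in (1.1), and its minimizer is unique. □

The same proof applies to the kernel $\|u-x_n\|^p/(p\lambda_n^{p-1})$, $1<p<+\infty$, with $\Delta_j=\ell_j^p/\Lambda_j^{p-1}$.

For the projection onto an epigraph, the step lengths are no longer prescribed. We adjust the values $F_j$ so that the iteration lands on each vertex.

**Theorem 4.2.** *Let $X$ be as in Theorem 4.1, and let $N$ be a monotone norm with $N(t,1)=N(0,1)+o(t)$ as $t\downarrow0$. For each of the behaviours (I) and (II), there exist a $1$-Lipschitz convex function $f$ with $\min f=0$ and a sequence satisfying (1.2) with $r=0$ which has that behaviour.*

**Proof.** Let $c=N(1,0)/N(0,1)$. For $0<\varepsilon<c$, denote by $T(\varepsilon)$ the set of minimizers on $[0,+\infty[$ of the convex function

$$t\longmapsto N\big(t,(1-\varepsilon t)_+\big).$$

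Comparison with $t=0$ shows that $T(\varepsilon)$ is a nonempty compact interval contained in $[0,1/c]$. By continuity, $T$ has a closed graph. Moreover,

$$N(t,1-\varepsilon t)=(1-\varepsilon t)N(0,1)+o(t),$$

so that $0\notin T(\varepsilon)$. Thus $0<\varepsilon\tau<1$ for every $\tau\in T(\varepsilon)$.

We decrease the $\rho_j$ so that $\rho_j<c\,\ell_{j+1}$, and we set $F_0=\rho_0$. Assume that $F=F_{j-1}\le\rho_{j-1}$ has been chosen. We look for an integer $M\geq1$, a number

$$\varepsilon\in I:=[(1-\rho_j)F/\ell_j,\ F/\ell_j]\subset\,]0,c[,$$

and $\tau\in T(\varepsilon)$, such that

$$(1-\varepsilon\tau)^M=1-\varepsilon\ell_j/F. \tag{4.1}$$

At the right endpoint of $I$, the left side of (4.1) exceeds the right side. We fix $M$ so large that the opposite holds at the left endpoint, for some $\tau$. Consider the set of $\varepsilon\in I$ for which some $\tau\in T(\varepsilon)$ gives "$\geq$" in (4.1), and the analogous set for "$\leq$". They are nonempty and closed, and they cover $I$, so they have a common point $\varepsilon$. Since $T(\varepsilon)$ is an interval, (4.1) has a solution.

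We put $F_j=F-\varepsilon\ell_j$. By (4.1), $0<F_j\le\rho_jF_{j-1}$. This completes the induction, and Proposition 3.2 provides $f$.

On side $j$, with the above values of $\varepsilon=\varepsilon_j$, $\tau$ and $M$, we mark the points where $f$ equals $F_{j-1}(1-\varepsilon\tau)^i$, for $0\le i\le M$. The marked points of all the sides, taken in order, form a sequence $(x_n)$ which follows the path. Two consecutive points of side $j$ satisfy

$$\|x_{n+1}-x_n\|=\tau f(x_n),\qquad f(x_{n+1})=(1-\varepsilon\tau)f(x_n).$$

For any $u\in X$, write $\|u-x_n\|=tf(x_n)$. By (3.5), $f(u)\ge(1-\varepsilon t)_+f(x_n)$. Hence

$$N(\|u-x_n\|,f(u))\ \ge\ f(x_n)N\big(t,(1-\varepsilon t)_+\big)\ \ge\ f(x_n)N(\tau,1-\varepsilon\tau),$$

with equality for $u=x_{n+1}$. □

We can now state the characterization. In it, $f$ ranges over the functions of $\Gamma_0(X)$ which attain their minimum.

**Theorem 4.3.** *Let $X$ be an infinite dimensional real Banach space.*

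a) *For any fixed positive step sizes with $\sum\lambda_n=+\infty$, the following are equivalent:*

* *for every $f$, every sequence satisfying (1.1) converges weakly;*
* *for every $f$, every sequence satisfying (1.1) is bounded;*
* *for every $f$, every bounded sequence satisfying (1.1) converges weakly;*
* *$X$ is a Hilbert space.*

b) *For any monotone norm $N$, the following are equivalent:*

* *for every $f$ and every $r\le\min f$, every sequence satisfying (1.2) converges weakly to a minimizer of $f$;*
* *$X$ is a Hilbert space and $N$ satisfies (1.3).*

**Proof.** a) In a Hilbert space, every sequence satisfying (1.1) converges weakly to a minimizer [4], and is therefore bounded. The converse implications follow from Theorem 4.1.

b) Assume first that the convergence property holds. If $N(t_0,1)=N(0,1)$ for some $t_0>0$, take $f=0$ and $r=-1$. Every sequence with steps of length at most $t_0$ then satisfies (1.2), which is a contradiction.

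If the second condition of (1.3) fails, convexity and homogeneity give $\kappa>0$ such that $N(t,s)\ge N(0,1)(s+\kappa t)$ on $\mathbb R_+^2$. For $f=\kappa\|\cdot\|$ and $r=0$, every constant sequence then satisfies (1.2), which is again a contradiction. So (1.3) holds, and $X$ is a Hilbert space by Theorem 4.2.

Conversely, let $X$ be a Hilbert space and assume (1.3). By convexity and homogeneity, $t\mapsto N(t,s)$ is strictly increasing on $\mathbb R_+$ for every $s\ge0$. It follows that $x_{n+1}$ is the projection of $x_n$ onto $\{f\le f(x_{n+1})\}$. Hence $\|x_n-z\|$ is nonincreasing for every minimizer $z$.

Taking $u=x_n$ in (1.2), we see that $f(x_n)-r$ decreases to a limit $s\ge s_*:=\min f-r$. Suppose that $s>s_*$. Fix a minimizer $z$, take $u=x_n+\theta(z-x_n)$ with $0<\theta<1$, and let $n\to+\infty$. We obtain

$$N(0,s)\le N\big(\theta\|x_0-z\|,\ s-\theta(s-s_*)\big)=N(0,s)-\theta(s-s_*)N(0,1)+o(\theta),$$

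which is impossible for small $\theta$. Thus $f(x_n)\to\min f$, and every weak cluster point is a minimizer. Since the distance to each minimizer converges, Opial's lemma [21] gives weak convergence. □

Here are three applications.

**1) Gradient flows.** Let $J=\partial(\frac12\|\cdot\|^2)$ be the duality mapping. In a Hilbert space, the solutions of

$$J(\dot x(t))+\partial f(x(t))\ni0\qquad\text{for a.e. } t>0$$

converge weakly when $f$ has a minimizer (Bruck [5]). This fails in every other infinite dimensional Banach space. Indeed, take $f$ from Theorem 4.1 and travel along side $j$ at speed $\varepsilon_j$, which takes time $\Lambda_j$. Then $\varepsilon_jz_j^*\in J(\dot x)$. By (3.5) we obtain a Lipschitz solution on $[0,+\infty[$ which passes through all the $z_j$.

**2) Alternating projections.** Take $X=\ell_p$ and $N(a,b)=(|a|^p+|b|^p)^{1/p}$, with $1<p<+\infty$ and $p\ne2$. Then $(X\times\mathbb R,\mathcal N)$ is isometric to $\ell_p$. For $r=0$, (1.2) is the method of alternating nearest points between $X\times\{0\}$ and $E(f)$. By Theorem 4.2, $\ell_p$ contains a hyperplane and a closed convex set which intersect, and for which this method has an orbit tending to infinity. Another such pair has a bounded orbit with no weak limit. Thus Bregman's weak convergence theorem [3] does not extend to metric projections in $\ell_p$.

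**3) Monotone product norms.** Let $H$ be an infinite dimensional Hilbert space. If $\mathcal N$ is hilbertian on $H\times\mathbb R$, the two factors are orthogonal, because $(x,s)\mapsto(x,-s)$ is an isometry. Then $N(a,b)^2=\alpha a^2+\beta b^2$ on $\mathbb R^2_+$ for some $\alpha,\beta>0$. For every other monotone norm, the proximal algorithm has divergent sequences in $(H\times\mathbb R,\mathcal N)$, although this space has a hilbertian hyperplane.

## 5. Smooth functions and generic starting points

From now on $X$ is uniformly convex. Then (1.1) defines a unique sequence. The inverse duality mapping $J^{-1}:X^*\to X$ is single-valued and norm continuous. For differentiable $f$, (1.1) reads

$$x_{n+1}=x_n-\lambda_nJ^{-1}(f'(x_{n+1})).$$

We also consider the explicit method of steepest descent,

$$x_{n+1}=x_n-\lambda_nJ^{-1}(f'(x_n)). \tag{5.1}$$

For both methods,

$$\|x_{n+1}-x_n\|\le\lambda_n\|f'(x_n)\|. \tag{5.2}$$

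For (1.1), this follows from the monotonicity of $f'$:

$$\lambda_n^{-1}\|x_{n+1}-x_n\|^2=f'(x_{n+1})(x_n-x_{n+1})\le f'(x_n)(x_n-x_{n+1}).$$

**Lemma 5.1.** *Let $g_i$ be convex functions with a common Lipschitz constant, converging to $g$ uniformly on bounded sets, and let the starting points converge in norm. Then each iterate of (1.1) for $g_i$ converges in norm to the corresponding iterate for $g$. The same holds for (5.1) if the functions are $C^1$ and $g_i'\to g'$ uniformly.*

**Proof.** It suffices to treat one step, from points tending to $x$. The proximal points for the $g_i$ form a bounded minimizing sequence of $g+\|\cdot-x\|^2/(2\lambda_n)$. This function is uniformly convex on bounded sets, so the sequence converges to its minimizer. For (5.1), we use the continuity of $J^{-1}$. □

**Theorem 5.2.** *Let $X$ be an infinite dimensional uniformly convex Banach space which is not a Hilbert space. Let the step sizes be bounded, and let $L>0$. For each of the methods (1.1) and (5.1), and each of the behaviours (I) and (II), there is a convex $C^\infty$ function $f$, attaining its minimum, for which the method has an orbit with that behaviour. Both $f$ and $f'$ are $L$-Lipschitz.*

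**Proof.** Fix a convex $C^\infty$ function $\phi:\mathbb R\to\mathbb R$ which vanishes on $]-\infty,0]$, with $0<\phi''\le1$ on $]0,1[$ and $\phi''=0$ elsewhere. Then $0<\phi'(t)\le\min(1,t)$ for $t>0$.

We use the path of section 3. Put $\bar\lambda=\sup\lambda_n$, and choose $\delta_j>0$ with $\sum_{i>j}\delta_i<\eta_j$ for all $j\geq1$. We write $x_n(g)$ for the iterates of the chosen method applied to $g$, starting from $z_0$.

We shall construct points $y_j=z_j+e_j$ and functions

$$f_j(x)=\sum_{i=1}^j\varepsilon_i\,\phi\big(z_i^*(y_i-x)\big),\qquad0<\varepsilon_i\le2^{-i}\min(L,1/\bar\lambda),$$

such that $\|e_j-e_{j-1}\|\le\delta_j$ and $x_n(f_j)\to y_j$ as $n\to+\infty$.

We take $e_0=e_1=0$. By (5.2), the orbit of $f_1$ advances along $[z_0,z_1]$ without passing $z_1$. It converges to $z_1$, because $\sum\lambda_n=+\infty$.

*The next function.* Assume that $f_j$ is constructed. Set

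$$\alpha=z_j^*,\quad\beta=z_{j+1}^*,\quad u=\frac{z_{j+1}-z_j}{\ell_{j+1}},\quad y'=y_j+\ell_{j+1}u,\quad\Sigma=[y_j,y'].$$

By Proposition 3.1 b), $\kappa:=\alpha(u)>0$. Put $K=3+1/\kappa$ and

$$g(x)=f_j(x)+\varepsilon\,\phi\big(\beta(y'-x)\big),$$

where $\varepsilon>0$ will be small.

For $i<j$ and $x\in\Sigma$, we have $z_i^*(x-y_i)\ge\eta_i-\|e_j-e_i\|>0$. Hence we can choose $\delta>0$, with $K\delta<\ell_{j+1}$ and $2K\delta\le\delta_{j+1}$, such that the terms of index $i<j$ vanish on $U=\{x:d(x,\Sigma)<3K\delta\}$. On $U$,

$$-g'(x)=a(x)\alpha+b(x)\beta,\qquad a(x)=\varepsilon_j\phi'(\alpha(y_j-x)),\quad b(x)=\varepsilon\phi'(\beta(y'-x)).$$

For $a,b\ge0$, the vector $v=J^{-1}(a\alpha+b\beta)$ satisfies $\alpha(v)\ge\kappa\|v\|$. Indeed, if $a=0$ then $v=bu$. If $a>0$, the inequality follows from

$$a\alpha(v)+b\|v\|\ \ge\ (a\alpha+b\beta)(v)=\|a\alpha+b\beta\|\,\|v\|\ \ge\ (a\kappa+b)\|v\|.$$

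Choose an integer $n_j$, larger than those already chosen, such that $\|x_{n_j}(f_j)-y_j\|<\delta$. By Lemma 5.1, we can take $\varepsilon=\varepsilon_{j+1}$ within the prescribed bound and so small that

$$\bar\lambda\varepsilon\le\delta,\qquad\|x_{n_j}(g)-y_j\|<\delta,\qquad\|x_n(g)-x_n(f_j)\|\le2^{-j}\quad(n\le n_j). \tag{5.3}$$

Write $x_n=x_n(g)$. Suppose that $d(x_n,\Sigma)\le2K\delta$ and $\alpha(y_j-x_n)\le\delta$. By (5.2) the next step has length at most $2\delta$, so $x_{n+1}\in U$. For either method we then have

$$\|x_{n+1}-x_n\|\le2\delta,\qquad\alpha(x_{n+1}-x_n)\ge\kappa\|x_{n+1}-x_n\|. \tag{5.4}$$

*Turning the corner.* We start from $n=n_j$. As long as $\alpha(y_j-x_n)>0$, induction with (5.4) shows that the length travelled from $x_{n_j}$ to $x_n$ is at most $\delta/\kappa$. Hence $x_n$ and $x_{n+1}$ lie in the closed ball of centre $y_j$ and radius $K\delta$. In this ball,

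$$\|g'(x)\|\ge b(x)\ge\varepsilon\phi'(\ell_{j+1}-K\delta)>0.$$

Since $\sum\lambda_n=+\infty$, this phase is finite. So the orbit reaches a point $\bar x$ of the ball with $\alpha(y_j-\bar x)\le0$.

*Following the next side.* We have $\beta(y'-\bar x)>0$. Set

$$y_{j+1}=\bar x+\beta(y'-\bar x)u.$$

Then $\|y_{j+1}-y'\|\le2K\delta$ and $\beta(y_{j+1})=\beta(y')$.

From $\bar x$ on, (5.4) shows inductively that $a(x_n)=a(x_{n+1})=0$. Each step is therefore a nonnegative multiple of $u$, and its length is at most $\beta(y'-x_n)$ by (5.2). The orbit stays on $[\bar x,y_{j+1}]$. It converges to $y_{j+1}$, since otherwise $b$ would stay bounded away from $0$ along it.

Thus $f_{j+1}=g$ has the required form and properties. Moreover,

$$d(x_n(f_{j+1}),\Sigma)\le\delta_{j+1}\qquad(n\ge n_j). \tag{5.5}$$

*Passage to the limit.* Let $e=\lim e_j$. By (3.3), every term of every $f_j$ vanishes on $e+\mathbb Rw$. The derivatives of $\phi$ of positive order are bounded, and $\sum\varepsilon_j\le L$. So $f=\lim f_j$ is a nonnegative convex $C^\infty$ function which vanishes on that line, and $f$ and $f'$ are $L$-Lipschitz.

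By Lemma 5.1 and (5.3),

$$\|x_n(f)-x_n(f_{j+1})\|\le2^{-j}\qquad(n\le n_{j+1}).$$

Together with (5.3) and (5.5), this shows that $(x_n(f)-e)$ follows the path. □

The preceding examples have many minimizers and use a particular starting point. We now remove both features for separable spaces which are not isomorphic to a Hilbert space. We use the theorem of Lindenstrauss and Tzafriri [18]: *a Banach space in which every closed subspace is complemented is isomorphic to a Hilbert space.*

**Lemma 5.3.** *Let $g$ be a continuous seminorm whose kernel $V$ has finite codimension.*

a) *The proximal sequence of $g$ starting from $x$ is eventually equal to a point $R_g(x)\in V$, and $R_g(x+v)=R_g(x)+v$ for all $v\in V$.*

b) *Let $\xi\in X^*$ norm a unit vector $u\in V$, and put $Qy=y-\xi(y)u$. Then $R_{g+\varepsilon|\xi|}(x)\to QR_g(x)$ as $\varepsilon\downarrow0$.*

**Proof.** Take $c>0$ with $g\ge c\,d(\cdot,V)$. Let $0\le3\varepsilon<c$, and let $(x_n)$ be the proximal sequence of $h=g+\varepsilon|\xi|$, where $h=g$ in case a).

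Comparison with a nearest point of $V$ shows that every subgradient of $h$ at a point outside $V$ has norm at least $c-\varepsilon$. The optimality condition for (1.1) therefore gives

$$x_{n+1}\notin V\ \Longrightarrow\ \|x_{n+1}-x_n\|\ge\lambda_n(c-\varepsilon). \tag{5.6}$$

If $x_n\in V$, then $h\ge h(x_n)-\varepsilon\|\cdot-x_n\|$, so that $\|x_{n+1}-x_n\|\le2\lambda_n\varepsilon$. By (5.6), a sequence which enters $V$ stays there.

a) Let $\varepsilon=0$. By (5.6), each step ending outside $V$ lowers $g$ by at least $\lambda_nc^2/2$. The sequence therefore enters $V$, where it is constant. The last assertion follows from the invariance of $g$ under translations by $V$.

b) Fix an index $n$ at which the sequence of $g$ has reached $R_g(x)$. By Lemma 5.1, the iterates $x_n$ and $x_{n+1}$ for $h$ both tend to $R_g(x)$ as $\varepsilon\downarrow0$. By (5.6), $x_{n+1}\in V$ for small $\varepsilon$.

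On $V$ we have $h=\varepsilon|\xi|$. The subsequent steps are thus

$$x_{i+1}=x_i-\operatorname{sign}(\xi(x_i))\min(\lambda_i\varepsilon,|\xi(x_i)|)\,u.$$

They end at $Qx_{n+1}$, which tends to $QR_g(x)$. □

**Theorem 5.4.** *Let $X$ be a separable uniformly convex Banach space which is not isomorphic to a Hilbert space, and let the step sizes be given. There is a continuous norm $f$ on $X$ whose proximal sequences (1.1) are unbounded for all starting points in a dense $G_\delta$ subset of $X$. In particular, $f$ has a unique minimizer.*

**Proof.** Let $\mathcal S$ be the closure of the set of seminorms considered in Lemma 5.3, for uniform convergence on the unit ball. It is a complete metric space. For an open ball $B$ and an integer $M\geq1$, let $O(B,M)$ be the set of $g\in\mathcal S$ having a proximal sequence which starts in $B$ and contains a point of norm greater than $M$. This set is open by Lemma 5.1. Let us show that it is dense.

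Let $B$ have centre $x$ and radius $\rho$, and let $g$ and $V$ be as in Lemma 5.3. We claim that $V$ has a closed subspace $W$ of finite codimension such that every linear projection of $V$ onto $W$ has norm greater than $M/\rho$.

Otherwise, let $Z$ be any closed subspace of $V$. The closed subspaces $W\supset Z$ of finite codimension in $V$ form a decreasing net with intersection $Z$, and they are the ranges of uniformly bounded projections. By reflexivity these projections have a cluster point in the weak operator topology, which is a projection onto $Z$. By the Lindenstrauss–Tzafriri theorem $V$ is isomorphic to a Hilbert space, and so is $X$. This contradiction proves the claim.

Choose closed subspaces $V=V_0\supset V_1\supset\dots\supset V_k=W$, each a hyperplane of the preceding one. By reflexivity and the Hahn–Banach theorem, there are unit vectors $u_i\in V_{i-1}$ and functionals $\xi_i\in X^*$ norming them, with $V_i=V_{i-1}\cap\ker\xi_i$. Put $Q_iy=y-\xi_i(y)u_i$.

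Then $P=Q_k\cdots Q_1$ projects $V$ onto $W$, so there is $v\in V$ with $\|v\|<\rho$ and $\|Pv\|>M$. Changing the sign of $v$ if necessary, we have

$$\|PR_g(x+v)\|=\|PR_g(x)+Pv\|>M.$$

Applying Lemma 5.3 b) successively, we find arbitrarily small $\varepsilon_1,\dots,\varepsilon_k>0$ such that $h=g+\sum\varepsilon_i|\xi_i|$ satisfies $\|R_h(x+v)\|>M$. This proves the density.

If $B'$ is a closed ball not containing $0$, the set of $g\in\mathcal S$ with $\inf_{B'}g>0$ is open. It is also dense, since one can add to $g$ a term $\varepsilon|\xi|$, where $\xi$ strictly separates $B'$ from $0$. Countably many such balls cover $X\setminus\{0\}$.

Baire's theorem now gives a norm $f\in\mathcal S$ which belongs to $O(B,M)$ for every $M$ and every ball $B$ of a countable base of $X$. For each $M$, the starting points whose orbit contains a point of norm greater than $M$ form a dense open set. The intersection of these sets is the required $G_\delta$. □
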